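# A short convergence proof for the cyclic subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Hieu proved that the cyclic subgradient extragradient method converges strongly to the common solution of finitely many equilibrium problems that is nearest to the starting point. His setting is a real Hilbert space, with bifunctions that are pseudomonotone, Lipschitz-type continuous, weakly continuous, and convex and subdifferentiable in the second variable. A common solution is assumed to exist. We give a short, self-contained proof for the same algorithm, hypotheses and parameter ranges. It uses one inequality for the extragradient step and one weak cluster point of the iterates. It needs neither the closedness and convexity of the solution set nor the Kadec–Klee property. The argument also covers the variant with a nonexpansive mapping, provided that some common solution is a fixed point of that mapping.

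**Mathematics Subject Classification** 65J15 · 47H05 · 47J25

## 1 Introduction

Consider nonempty closed convex sets $C_1,\dots,C_N$ in a real Hilbert space $H$ and bifunctions $f_1,\dots,f_N:H\times H\to\mathbb R$. We look for a point $x^*\in\bigcap_{i=1}^N C_i$ such that

$$f_i(x^*,v)\ge 0\quad\text{for all } v\in C_i \text{ and } i=1,\dots,N, \tag{1}$$

and write $F$ for the set of these points. The choice $f_i=0$ gives convex feasibility, and $f_i(x,v)=\langle A_ix,v-x\rangle$ gives a system of variational inequalities [5].

For monotone bifunctions, Combettes and Hirstoaga [7] solved (1) by means of resolvents. For pseudomonotone ones, Quoc, Muu and Nguyen [16] adapted Korpelevich's extragradient method [11], so that each step consists of two strongly convex programs. In the setting of variational inequalities, Censor, Gibali and Reich [4] showed that the second program can be posed on a half-space. Van Hieu [9] combined these ideas with the hybrid projection scheme of Haugazeau [8], visiting the $N$ problems cyclically. His main result [9, Theorem 3.5] is strong convergence to the point of $F$ nearest to the starting point, when $F\neq\emptyset$ and conditions (A1)–(A4) of Sect. 2 hold.

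The proof in [9], like that of its precursor [10], makes two separate uses of optimality conditions. The first estimates distances to solutions, and the second shows that weak cluster points are solutions. The proof also imports the closedness and convexity of $F$ and a result on cyclic subsequences from [2]. It then identifies every weak cluster point and ends with the Kadec–Klee property. This ending can be delegated to an abstract Haugazeau principle [2,6]. However, the direct proofs of that principle in [1, Proposition 2.1] and, recently, [12, Theorem 3.1] also start from a closed convex target set and pass through all weak cluster points and the Kadec–Klee property.

Our aim is to remove these steps. Two observations suffice.

1. The extragradient estimate can be written for every feasible point, in the same form as the inequality defining the cutting half-space (Lemma 3.3). It then shows that the cuts contain $F$, that the residuals vanish, and that weak limits solve (1). The second optimality computation disappears.
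2. The hybrid scheme converges strongly as soon as *one* weak cluster point lies in the target set, which may be an arbitrary set (Lemma 3.4). Thus nothing has to be proved about the structure of $F$, and we may choose the subsequence to suit the cyclic order.

The ingredients have precedents. The computation in Lemma 3.3 is that of [16] and [9, Lemma 3.3], with one term retained. Retaining this term is familiar from the analysis of extragradient methods, for example in [15]. Lemma 3.4(i) is the standard argument of [2,6,8,17], and Martinez-Yanes and Xu [13] also obtain strong convergence by expanding a square, though from a hypothesis on all weak cluster points. Shifting a subsequence through a cycle is a standard device as well. Our contribution is the shorter proof obtained from the two observations above.

Section 2 lists the hypotheses and one elementary lemma. Section 3 proves the main theorem and its fixed point variant. Section 4 shows by an example that the supporting property of the half-space prescribed in [9] cannot be omitted.

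## 2 Preliminaries

The hypotheses of [9], applied to each pair $(f_i,C_i)$, are as follows.

- **(A1)** For $x,y\in C_i$, we have $f_i(x,x)=0$, and $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$.
- **(A2)** There are $c_1,c_2>0$, independent of $i$, such that for all $x,y,z\in H$,
$$f_i(x,z)-f_i(x,y)-f_i(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$
- **(A3)** $f_i$ is weakly continuous on $H\times H$.
- **(A4)** $f_i(x,\cdot)$ is convex and subdifferentiable on $H$ for each $x\in H$.

Condition (A2) is due to Mastroeni [14]. We write $P_K(x)$ for the point of a set $K$ nearest to $x$, whenever it exists and is unique, and $\rightharpoonup$ for weak convergence. Recall that bounded sequences in $H$ have weakly convergent subsequences, that closed convex sets are weakly closed, and that

$$2\langle a-b,a-c\rangle=\|a-b\|^2+\|a-c\|^2-\|b-c\|^2. \tag{2}$$

The following well-known fact serves for both proximal steps and projections.

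**Lemma 2.1** *Let $K\subset H$ and $g:H\to\mathbb R$ be convex. If $a$ minimizes $g+\frac12\|x-\cdot\|^2$ over $K$, then*

$$\langle x-a,v-a\rangle\le g(v)-g(a)\quad\text{for all } v\in K.$$

*Proof* For $0<t\le1$, compare $a$ with $a+t(v-a)$. Convexity gives

$$0\le t\big(g(v)-g(a)\big)-t\langle x-a,v-a\rangle+\tfrac{t^2}{2}\|v-a\|^2.$$

Divide by $t$ and let $t\to0$. □

## 3 Main results

Put $[n]=(n \bmod N)+1$. We begin with Algorithm 3.1 of [9], with the inequality defining $H_n$ rearranged.

**Algorithm 3.1** (Cyclic subgradient extragradient method)

**Initialization** Take $x_0\in H$ and parameters with

$$0<\alpha\le\lambda_n\le\beta<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad 0<\epsilon\le\gamma_n\le\frac12 .$$

**Step 1** Compute

$$y_n=\operatorname*{argmin}_{v\in C_{[n]}}\Big\{\lambda_nf_{[n]}(x_n,v)+\tfrac12\|x_n-v\|^2\Big\},\qquad
z_n=\operatorname*{argmin}_{v\in T_n}\Big\{\lambda_nf_{[n]}(y_n,v)+\tfrac12\|x_n-v\|^2\Big\}.$$

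Here $T_n=\{v:\langle x_n-\lambda_nw_n-y_n,v-y_n\rangle\le0\}$, and $w_n$ is a subgradient of $f_{[n]}(x_n,\cdot)$ at $y_n$ for which $T_n$ supports $C_{[n]}$ at $y_n$, that is, $C_{[n]}\subset T_n$.

**Step 2** Set $x_{n+1}=P_{H_n\cap W_n}(x_0)$, where

$$H_n=\{v:\langle x_n-z_n,x_n-v\rangle\ge\gamma_n\|x_n-z_n\|^2\},\qquad
W_n=\{v:\langle x_0-x_n,v-x_n\rangle\le0\}.$$

**Remark 3.2** The supporting property of $T_n$ is part of the description of the algorithm in [9], and we allow $T_n=H$. Step 1 can be carried out from any $x_n\in H$. Indeed, by (A4) each $f_i(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous, so both programs have unique solutions. The usual optimality condition for a continuous convex function on a closed convex set [3] gives a subgradient $w_n$ such that $x_n-\lambda_nw_n-y_n$ is normal to $C_{[n]}$ at $y_n$. This says exactly that $C_{[n]}\subset T_n$. No subdifferential calculus is used below.

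Set $\delta=\frac12-\beta\max\{c_1,c_2\}>0$ and $d_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2$.

**Lemma 3.3** *Assume (A2) and (A4), and let Step 1 be applied to any $x_n\in H$. Then, for every $v\in C_{[n]}$,*

$$\tfrac12\|x_n-z_n\|^2+\delta d_n\le\langle x_n-z_n,x_n-v\rangle+\lambda_nf_{[n]}(y_n,v). \tag{3}$$

*Proof* We drop the indices. Since $z\in T$ and $w$ is a subgradient,

$$\langle x-y,z-y\rangle\le\lambda\langle w,z-y\rangle\le\lambda\big(f(x,z)-f(x,y)\big).$$

Since $v\in T$, Lemma 2.1 gives

$$\langle x-z,v-z\rangle\le\lambda\big(f(y,v)-f(y,z)\big).$$

Add these inequalities. By (2), the left sides sum to $\frac12d+\frac12\|x-z\|^2-\langle x-z,x-v\rangle$. By (A2), the right sides sum to at most $\lambda f(y,v)+(\frac12-\delta)d$. □

The second lemma concerns Step 2 alone.

**Lemma 3.4** *Let $\Omega$ be any nonempty subset of $H$. Starting from $x_0$, iterate Step 2 with $\gamma_n\ge\epsilon>0$ and with $z_n$ replaced by any point $u_n$ for which $\Omega\subset H_n$.*

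(i) *The sequence $\{x_n\}$ is well defined and bounded, $x_{n+1}-x_n\to0$, and $u_n-x_n\to0$.*

(ii) *If one weak cluster point of $\{x_n\}$ lies in $\Omega$, then $P_\Omega(x_0)$ exists and $x_n\to P_\Omega(x_0)$.*

*Proof* (i) We have $\Omega\subset W_0=H$. If $\Omega\subset W_n$, then the closed convex set $H_n\cap W_n$ contains $\Omega$, so $x_{n+1}$ exists. Lemma 2.1 with $g=0$ then gives $H_n\cap W_n\subset W_{n+1}$. Hence $\Omega\subset W_n$ for all $n$.

Put $r_n=\|x_n-x_0\|$. By (2), the condition $v\in W_n$ reads

$$\|v-x_n\|^2\le\|v-x_0\|^2-r_n^2. \tag{4}$$

Taking $v\in\Omega$ shows that $r:=\sup_n r_n\le\operatorname{dist}(x_0,\Omega)$. Taking $v=x_{n+1}$ gives $\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2$, so $r_n\uparrow r$ and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in H_n$, the Cauchy–Schwarz inequality gives $\epsilon\|x_n-u_n\|\le\|x_n-x_{n+1}\|\to0$.

(ii) The cluster point lies in $\Omega$ and in the closed ball of radius $r$ about $x_0$. It is therefore a point of $\Omega$ nearest to $x_0$, and $\operatorname{dist}(x_0,\Omega)=r$. For any such nearest point $v$, (4) gives $\|v-x_n\|^2\le r^2-r_n^2\to0$. This proves both uniqueness and convergence. □

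**Theorem 3.5** (Van Hieu [9, Theorem 3.5]) *Suppose that (A1)–(A4) hold and $F\ne\emptyset$. Then Algorithm 3.1 is well defined, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $P_F(x_0)$.*

*Proof* Let $q\in F$. As $y_n\in C_{[n]}$, condition (A1) gives $f_{[n]}(y_n,q)\le0$, and (3) becomes

$$\tfrac12\|x_n-z_n\|^2+\delta d_n\le\langle x_n-z_n,x_n-q\rangle. \tag{5}$$

Since $\gamma_n\le\frac12$, this shows that $F\subset H_n$. By Lemma 3.4(i), $\{x_n\}$ is well defined and bounded, $x_{n+1}-x_n\to0$, and $z_n-x_n\to0$. The right side of (5) therefore tends to zero, so $y_n-x_n\to0$ as well.

Choose $k_j\to\infty$ such that $x_{k_jN}\rightharpoonup p$ for some $p\in H$. Fix $i\in\{1,\dots,N\}$ and let $n$ run through the indices $k_jN+i-1$, for which $[n]=i$. Along these indices $y_n\rightharpoonup p$, because $x_{n+1}-x_n\to0$ and $y_n-x_n\to0$. Hence $p\in C_i$. For every $v\in C_i$, (3) gives

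$$f_i(y_n,v)\ge-\alpha^{-1}\|x_n-z_n\|\,\|x_n-v\|\longrightarrow0,$$

so $f_i(p,v)\ge0$ by (A3). As $i$ was arbitrary, $p\in F$.

Lemma 3.4(ii) now yields $x_n\to P_F(x_0)$, and $y_n$ and $z_n$ have the same limit. □

**Remark 3.6** The existence and uniqueness of $P_F(x_0)$ are conclusions of the proof. Moreover, (A3) is used only through the sequential weak upper semicontinuity of $f_i(\cdot,v)$ on $C_i$ for $v\in C_i$. This weaker condition may therefore replace (A3), both in Theorem 3.5 and in Theorem 3.8 below.

The same two lemmas handle the second method of [9], which adds a fixed point constraint. Let $S:H\to H$ be nonexpansive, with fixed point set $\operatorname{Fix}S$.

**Algorithm 3.7** (Modified method [9, Algorithm 3.8]) Take the parameters of Algorithm 3.1 and numbers $\alpha_n\in(0,1)$ with $\limsup_n\alpha_n<1$. After Step 1, set $u_n=\alpha_nx_n+(1-\alpha_n)Sz_n$. Then perform Step 2 with $u_n$ in place of $z_n$.

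**Theorem 3.8** (Van Hieu [9, Theorem 3.9]) *Suppose that (A1)–(A4) hold, $S:H\to H$ is nonexpansive, and $\Omega=F\cap\operatorname{Fix}S\ne\emptyset$. Then Algorithm 3.7 is well defined, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$, $\{u_n\}$ converge strongly to $P_\Omega(x_0)$.*

*Proof* Let $q\in\Omega$. Inequality (5) depends only on Step 1, and by (2) it reads $\|z_n-q\|^2\le\|x_n-q\|^2-2\delta d_n$. Convexity of $\|\cdot\|^2$ and $\|Sz_n-q\|\le\|z_n-q\|$ give $\|u_n-q\|^2\le\|x_n-q\|^2-2\delta(1-\alpha_n)d_n$. By (2) again,

$$\tfrac12\|x_n-u_n\|^2+\delta(1-\alpha_n)d_n\le\langle x_n-u_n,x_n-q\rangle. \tag{6}$$

Thus $\Omega\subset H_n$, and Lemma 3.4(i) applies. Since $u_n-x_n\to0$, (6) gives $d_n\to0$, so $y_n-x_n\to0$ and $z_n-x_n\to0$. The second paragraph of the proof of Theorem 3.5 now applies unchanged and gives $x_{k_jN}\rightharpoonup p\in F$.

It remains to check that $Sp=p$, which is the classical demiclosedness argument. We have $Sz_n-x_n=(u_n-x_n)/(1-\alpha_n)\to0$, and hence

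$$\|x_n-Sp\|\le\|x_n-Sz_n\|+\|z_n-p\|\le\|x_n-p\|+o(1).$$

Therefore, along $n=k_jN$,

$$\|p-Sp\|^2=\lim\big(\|x_n-Sp\|^2-\|x_n-p\|^2\big)\le0.$$

So $p\in\Omega$. Lemma 3.4(ii) gives $x_n\to P_\Omega(x_0)$, and the other three sequences have the same limit. □

## 4 An example

The requirement $C_{[n]}\subset T_n$ restricts the choice of $w_n$ when $f_{[n]}(x_n,\cdot)$ is not differentiable. We show that the method can break down if an arbitrary subgradient is allowed.

Let $H=\mathbb R^2$, with points $(s,t)$, and let $N=2$. Put $J(s,t)=(t,-s)$ and $\varphi(s,t)=\max\{s-1,0\}$, and take

$$C_1=\mathbb R^2,\quad f_1(x,v)=\langle Jx,v-x\rangle+\varphi(v)-\varphi(x),\qquad C_2=\{t\le0\},\quad f_2=0.$$

Conditions (A1)–(A4) hold with $c_1=c_2=\frac12$, and $0\in F$. Choose $\lambda_n=\gamma_n=\frac12$ and $x_0=(1,0)$.

Then $y_0=(1,\frac12)$, and the subgradients of $f_1(x_0,\cdot)$ at $y_0$ are the vectors $(\theta,-1)$ with $0\le\theta\le1$. Only $\theta=0$ gives $C_1\subset T_0$. If we take $\theta=1$ instead, then

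$$T_0=\{s\ge1\},\qquad z_0=(1,\tfrac12),\qquad H_0=\{t\ge\tfrac14\},\qquad x_1=(1,\tfrac14).$$

The next iteration gives $y_1=z_1=(1,0)$, $H_1=\{t\le\frac18\}$ and $W_1=\{t\ge\frac14\}$. These two half-planes are disjoint, so $x_2$ does not exist.

## 5 Conclusions

Both convergence theorems of [9] follow, under their original hypotheses, from inequalities (3) and (4). The first places the solutions inside every cut and identifies one weak cluster point as a solution. The second turns that single cluster point into strong convergence of the whole sequence to the nearest solution.
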